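# Exact Optimization via Multiscale Low-rank Approximation for Community Detection in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a block model means maximizing a likelihood over exponentially many label vectors. Le, Levina and Vershynin obtained an approximate maximizer for rank-two models by searching the extreme points of a projection of the label set. We show that this idea, applied at every scale, finds the exact maximizer and needs no rank assumption. We first prove that the two-class degree-corrected likelihood is convex in the labels if and only if the modularity matrix is semidefinite. For such matrices, with entries of comparable size and a non-negligible gain from the $K$-th community, we compute all maximum likelihood $K$-partitions in worst-case polynomial time. For random graphs with such an expectation and average degree $\lambda$ above a constant, we maximize the log-likelihood to within $O(n\log^2\lambda/\lambda)$, and exactly in the dense case. We also prove an oracle inequality with leading constant one and remainder $O(n)$. The exact problem becomes NP-hard if one negative eigenvalue is added to an assortative matrix, or if the likelihood is replaced by modularity.

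## 1. Introduction

Community detection asks for a division of the $n$ nodes of a network into $K$ groups. The standard approach is to fit the stochastic block model [16] or its degree-corrected version [20], or to maximize a related criterion. Real networks do not follow these models, so the goal of the computation is the best fit rather than a planted partition. Little is known about when the best fit can be computed.

Let $A$ be a symmetric nonnegative $n\times n$ matrix and $A(S,S')=\sum_{i\in S,j\in S'}A_{ij}$. For a label vector $e\in[K]^n$ with classes $V_1,\dots,V_K$, put
$$o_{kl}=A(V_k,V_l)/n^2,\qquad o_k=\sum_l o_{kl},\qquad \pi_k=|V_k|/n .$$
The profile likelihoods of the degree-corrected and ordinary block models [20, 4] are
$$Q_{DC}=\sum_{k,l}o_{kl}\log\frac{o_{kl}}{o_ko_l},\qquad Q_{BM}=\sum_{k,l}o_{kl}\log\frac{o_{kl}}{\pi_k\pi_l}.$$
If $\rho A$ is the adjacency matrix of a graph, the Bernoulli version of $Q_{BM}$ is
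$$Q_\rho=Q_{BM}+\sum_{k,l}\pi_k\pi_l\,\chi_\rho\Big(\frac{o_{kl}}{\pi_k\pi_l}\Big),\qquad \chi_\rho(x)=\frac{(1-\rho x)\log(1-\rho x)}{\rho}.$$
We also consider community extraction [28], kernel $K$-means and modularity [24]:
$$Q_{EX}=\frac{\pi_2}{\pi_1}o_{11}-o_{12},\qquad Q_{KM}=\sum_k\frac{o_{kk}}{\pi_k},\qquad Q_{NG}=\sum_k\Big(o_{kk}-\frac{o_k^2}{\sum_l o_l}\Big).$$
Empty classes contribute zero.

Le, Levina and Vershynin [22] proposed a general method for such problems. If $A$ is close to a matrix $B$ of low rank and the criterion is convex for $B$, one may project the labels onto the leading eigenvectors and search only the extreme points. They proved consistency for two-block models. Three questions remain. Convexity of the likelihoods was verified only along certain lines, in rank two. The cost of the search is exponential in the rank. Finally, the output need not be the maximizer.

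This paper addresses all three. We determine when the likelihood is convex (Theorem 3.1). We show that strict convexity leaves few nodes near the decision boundary of any near-optimal labeling. Such a margin condition is usually assumed, whereas here it follows from optimality. We then apply a low-rank approximation to the nodes near the boundary only. This halves the distance to the optimum at the price of a bounded number of guesses, so about $\log_2 n$ rounds reach the optimum in polynomial time, whatever the rank of $B$ (Theorem 3.2). The same structure gives fast statistical rates under misspecification (Theorem 3.3).

Section 2 presents the general method. Section 3 applies it to the criteria above, proves hardness results and compares with earlier work. Proofs are in the Appendix.

## 2. A general method for exact optimization via low-rank approximation

Let $B$ be symmetric with entries in $[0,1]$ and of any rank. The algorithm sees only $A$; the case $A=B$ is allowed. Identify $e$ with its $n\times K$ indicator matrix $Z$, and let $d(e,e')$ be the fraction of nodes on which $e$ and $e'$ differ. We consider criteria
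$$f_A(Z)=F(T_A(Z)),\qquad T_A(Z)=\big(Z^TAZ/n^2,\ Z^T\mathbf 1/n\big)=(o,\pi),$$
and define $f_B$ in the same way. Maxima are over $[K]^n$ unless stated otherwise.

Fix $M\ge1$ and call $e$ *relevant* if $f_B(e)\ge\max f_B-1/M$. For $S\subset V_k(e)$ and $l\ne k$, let $\varphi_B(t)$ be the value of $f_B$ after $t\mathbf 1_S$ is moved from column $k$ of $Z$ to column $l$. We make four assumptions.

**(1)** For every relevant $e$, the partial derivatives of $F$ of orders 1, 2 and 3 are continuous and bounded by $M$ on the $\ell_\infty$ ball of radius $1/M$ around $T_B(e)$.

**(2)** For every relevant $e$ and every such move with $|S|=vn$, either $\varphi_B''(0)\ge v^2/M$ or $|\varphi_B'(0)|\ge v/M$.

**(3)** For an integer $1\le\tau\le\varepsilon n$, we have $|A(S,S')-B(S,S')|\le\varepsilon|S||S'|$ whenever $|S|,|S'|\ge\tau$.

**(4)** $|f_A(e)-f_B(e)|\le 1/(4M)$ for all $e$.

Assumption (2) is a strict form of the convexity assumed in [22]. The inequality in (3) holds if $\tau\ge\|A-B\|/\varepsilon$, where $\|\cdot\|$ is the spectral norm. The maximizer need not be unique or stable.

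The letter $C$ denotes positive quantities bounded by a polynomial in $K$ and $M$, which may change from line to line. Throughout, $\varepsilon\le1/C$ for a sufficiently large such $C$. We write $\theta=\tau/n$.

For a value $x$ of the statistic and $h\in\mathbb R^K$, set
$$g_k(x,h)=\sum_l\Big(\frac{\partial F}{\partial o_{kl}}+\frac{\partial F}{\partial o_{lk}}\Big)(x)\,h_l+\frac{\partial F}{\partial\pi_k}(x).$$
Let $h_i(e)=(A(\{i\},V_l)/n)_{l\le K}$. The *scores* of node $i$ are $g_{ik}(e)=g_k(T_A(e),h_i(e))=n\,\partial f_A/\partial Z_{ik}$. Its *margin* is $\mu_i(e)=g_{ie_i}(e)-\max_{k\ne e_i}g_{ik}(e)$. Let
$$\mathcal E_A(\delta)=\{e: f_A(e)\ge\max f_A-\delta^2\}.$$

**Lemma 2.1.** *Assume (1)–(4). If $\theta\le\delta\le(2M)^{-1/2}$ and $e\in\mathcal E_A(\delta)$, then for all $t\ge0$,*
$$\#\{i:\mu_i(e)\le t\}\le Cn(t+\delta).$$

The basic step, Refine$(e,s)$, takes a label vector and a scale $s\le1$. It uses $L=10K^3M$, a small constant $\eta=1/C$, and $m=\lceil\eta^{-4}\rceil$. For every $x\in\eta s\,\mathbb Z^{K^2+K}$ with $\|x-T_A(e)\|_\infty\le5s$ at which $F$ is differentiable, it does the following.

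1. Compute the provisional scores $g_k(x,h_i(e))$. Let $U$ be the set of nodes whose two largest provisional scores differ by at most $6Ls$. Give every other node its best label, forming sets $\tilde V_1,\dots,\tilde V_K$.
2. Compute vectors $u_1,\dots,u_m\in\mathbb R^U$ from the principal submatrix $A_U$, as in Section 2.1.
3. For every array $(y_{al})_{a\le m,\,l\le K}$ with entries in $\frac{|U|^{3/2}}{nm}\{-m,\dots,m\}$, put
$$\tilde h_{il}=A(\{i\},\tilde V_l)/n+\sum_a y_{al}u_a(i).$$
Label each $i\in U$ by a maximizer of $k\mapsto g_k(x,\tilde h_i)$, and output the resulting label vector.

Each output maximizes a linear function of a low-dimensional projection of the labels on $U$. Step 3 is thus the extreme point search of [22], restricted to the undecided nodes.

**Lemma 2.2.** *Assume (1)–(4). Refine$(e,s)$ has at most $2^C$ outputs. If $e^*\in\mathcal E_A(\delta)$, $\theta\le\delta\le\eta^2s$ and $d(e,e^*)\le s$, then some output is within distance $s/2$ of $e^*$.*

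The algorithm starts from a list $\mathcal L_0$ containing one arbitrary label vector. It sets $\mathcal L_{j+1}=\bigcup_{e\in\mathcal L_j}\text{Refine}(e,2^{-j})$ as long as $\eta^22^{-j}\ge\theta$, and ends with a local step described in Appendix A.

**Theorem 2.3.** *Assume (1)–(4).*

*(a) In time $(n/\tau)^Cn^{O(1)}$ one can compute $\hat e$ with $f_A(\hat e)\ge\max f_A-C\tau^2/n^2$.*

*(b) If in addition all $A_{ij}\le M$, then all maximizers of $f_A$ can be listed in time $(2^\tau n)^C$.*

### 2.1. The choice of low-rank approximation

If $A$ has entries in $[0,1]$, let $X=A_U$. Otherwise let $X\in[0,1]^{U\times U}$ be a symmetric matrix that minimizes $\|A_U-X\|_*$ up to an additive error of 1. Here $\|E\|_*$ is the maximum of $\sum E_{ij}\langle p_i,q_j\rangle$ over unit vectors, so $X$ is found by semidefinite programming. Grothendieck's inequality (see [2]) states that $\|E\|_{\infty\to1}\le\|E\|_*\le2\|E\|_{\infty\to1}$. In both cases, therefore,
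$$\|A_U-X\|_{\infty\to1}\le 8\max_{S,S'\subset U}|A(S,S')-B(S,S')|+1. \tag{2.1}$$
We take $u_1,\dots,u_m$ to be orthonormal eigenvectors of $X$ for the eigenvalues of largest modulus, padded with zero vectors if $|U|<m$.

### 2.2. Computational complexity

We count real arithmetic operations, and treat eigendecomposition and evaluation of $F$ and $\nabla F$ as polynomial-time operations. The algorithm is deterministic and is given $K$, $M$ and $\tau$. The exponent $C$ does not depend on the rank, but it is large, and we make no claim of practical speed.

## 3. Applications to community detection

### 3.1. Convexity of the likelihoods

Let $B$ be symmetric with positive entries. We call $B$ *assortative* if it is positive semidefinite, and *disassortative* if it has exactly one positive eigenvalue. The modularity matrix $\tilde B=B-B\mathbf 1\mathbf 1^TB/(\mathbf 1^TB\mathbf 1)$ has one positive eigenvalue fewer than $B$ and equally many negative ones. So the two cases are $\tilde B\succeq0$ and $\tilde B\preceq0$.

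A *soft labeling* is an $n\times K$ matrix whose rows are probability vectors. An *exchange* is a segment joining two soft labelings that differ in only two columns. For $K=2$, every segment is an exchange.

**Theorem 3.1.** *Let the criteria be computed from $B$.*

*(a) If $B$ is assortative or disassortative, then $Q_{DC}$ and $Q_{BM}$ are convex on every exchange, for every $K$. The same holds for $Q_\rho$ if $B$ is assortative and all $\rho B_{ij}<1$.*

*(b) In these cases, the maximum over soft labelings is attained at a label vector that gives equal labels to nodes with equal rows in $B$.*

*(c) Conversely, if $Q_{DC}$ is convex for $K=2$, then $B$ is assortative or disassortative.*

Up to an affine change, $Q_{DC}$ is the mutual information between the labels at the two ends of a random edge. Geiger and Amjad [14] showed that its maximizer can be soft. They found numerical evidence that it is hard for Gram matrices of positive vectors and for the kernels $e^{-\sigma\|x_i-x_j\|}$, and left the proof open. Both families are assortative, so part (b) settles their question.

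Wang and Bickel [27] used a convexity claim to conclude that an underfitted block model merges true communities. Cerqueira, Leonardi and Matias [5] recently showed that this fails in general. Part (b) recovers the population-level conclusion for assortative and disassortative models.

### 3.2. Maximizing the block model likelihoods

Fix $K\ge2$, $\xi\ge2$ and $\gamma\in(0,1)$, and let $f$ be $Q_{DC}$, $Q_{BM}$ or $Q_\rho$. We call $B$ *admissible* if it is assortative or disassortative, has entries in $[1/\xi,1]$, and satisfies
$$\max_{[K]^n}f_B\ \ge\ \max_{[K-1]^n}f_B+\gamma. \tag{3.1}$$
For $Q_\rho$ we also require that $B$ be assortative, $\rho\le1-1/\xi$, and all $\rho A_{ij}\le1$. Condition (3.1) says only that the $K$-th community improves the fit. The fit itself may be poor. From now on, $C$ is bounded by a polynomial in $K$, $\xi$ and $1/\gamma$.

**Theorem 3.2.** *Let $B$ be admissible, of any rank.*

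*(a) All maximizers of $f_B$ can be listed in time $n^C$.*

*(b) Given any symmetric $A$ with entries in $[0,\xi]$ and an upper bound $b$ on $\|A-B\|$, all maximizers of $f_A$ can be listed in time $(2^{b}n)^C$.*

Condition (3.1) can be dropped if the number of communities is chosen with a penalty. Indeed, if $K\ge2$ maximizes $\max_{[K]^n}f_B-\gamma K$, then (3.1) holds automatically, and $K$ is bounded in terms of $\xi$ and $\gamma$.

### 3.3. Sparse random networks

Let $Y$ be symmetric with independent entries $Y_{ij}\sim\text{Bernoulli}(P_{ij})$ for $i\le j$, where $P=\rho B$ and $\rho\le1-1/\xi$. The expected degrees are of order $\lambda=\rho n$. Put $A=Y/\rho$. Up to an additive constant, $\ell(e)=n\lambda f_A(e)$ is the profile log-likelihood, summed over ordered pairs.

Let $\hat P_e$ be the $n\times n$ matrix of block averages of $Y$. Let $\mathrm{KL}(P\|P')$ be the sum of the entrywise Bernoulli divergences.

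**Theorem 3.3.** *Let $B$ be admissible and $\lambda\ge C$.*

*(a) With probability at least $1-1/n$, the algorithm returns in time $\lambda^Cn^{O(1)}$ a label vector with*
$$\ell(\hat e)\ge\max\ell-Cn\frac{\log^2\lambda}{\lambda}.$$
*If $\rho\ge1/\xi$, then on the same event all maximizers of $\ell$ can be listed in time $n^C$.*

*(b) Let $1\le t\le\sqrt n$. With probability at least $1-1/n-\exp(-t)$, every $e$ with $\ell(e)\ge\max\ell-n$ satisfies*
$$n\lambda\big(\max f_B-f_B(e)\big)\le C\big(n+\sqrt{tn\lambda}\big).$$
*For $f=Q_\rho$, moreover,*
$$\mathrm{KL}(P\|\hat P_e)\le\min_{P'}\mathrm{KL}(P\|P')+C\big(n+\sqrt{tn\lambda}\big),$$
*where the minimum is over all $K$-block matrices.*

Part (b) applies both to the maximum likelihood estimator and to $\hat e$. Since $\lambda\le n$, the remainder is $O_P(n)$, while the approximation error may be of order $n\lambda$. A uniform bound on $|f_A-f_B|$ would give only $n\sqrt\lambda$.

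### 3.4. Community extraction and $K$-means

**Theorem 3.4.** *Let $B$ be positive semidefinite with entries in $[0,1]$. Let $f=Q_{EX}$ with $\max f_B\ge\gamma$, or let $f=Q_{KM}$ satisfy (3.1). Then all maximizers of $f_B$ can be listed in time $n^C$, with $C$ polynomial in $K/\gamma$.*

For points $x_i$ in the unit ball, take $B_{ij}=(1+\langle x_i,x_j\rangle)/2$. Then $K$-means is exactly solvable in polynomial time in any dimension, provided the $K$-th center lowers the mean squared error by a constant.

### 3.5. Modularity and other hard cases

**Theorem 3.5.** *Let $K=2$ and $\xi=4$. There is an absolute constant $\gamma>0$ for which the following hold.*

*(a) Maximizing $Q_{NG}$ is NP-hard on assortative matrices with entries in $[1/4,1]$ that satisfy (3.1).*

*(b) For any fixed $a>0$, maximizing $Q_{DC}$ or $Q_{BM}$ is NP-hard on matrices $A$ that have entries in $[1/4,1]$, have at most one negative eigenvalue, and satisfy $\|A-B\|\le n^a$ for an admissible $B$ of rank two. Under the exponential time hypothesis, the running time in Theorem 3.2(b) cannot be replaced by $2^{o(b)}n^{O(1)}$.*

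Modularity is convex for assortative $B$, but it need not satisfy the strict inequality in (2). Convexity alone is therefore not enough.

### 3.6. Theoretical comparisons

For two-block models with $\lambda\gtrsim\log^2n$, the loss in log-likelihood guaranteed in [22] is $O(n\sqrt\lambda\log n)$. Weak regularity [11, 2, 8] needs no rank assumption, but it loses $\epsilon n\lambda$ in time exponential in a power of $1/\epsilon$. Exact algorithms for convex partition problems [18, 25] have an exponent proportional to the rank. Minimum bisection can be solved exactly in planted models with a strong signal [7]. We know of no earlier exact algorithm for block model likelihoods that is polynomial without a bound on the rank or a planted partition.

The $K$-means problem is NP-hard for $K=2$ in unbounded dimension [1]. A relative version of (3.1) gives an approximation scheme [3]. The exact algorithms of [12, 10] assume perturbation stability or center proximity.

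Several ingredients have precedents. Fixing clear-cut variables and treating the rest by an additive approximation is due to Karpinski and Schudy [19]. Linear margin conditions are assumed in the quantization theory of Levrard [23]. For $K$-means, Lemma 2.1 quantifies the fact that optimal cell boundaries carry no mass [15], and the case of a single moved point underlies Hartigan's method [26]. The disassortative half of Theorem 3.1(a) is related to the positivity condition in [9].

The oracle inequalities of [21, 13] have leading constants larger than one. The bounds of [6] for arbitrary dense bipartite graphons have normalized rate about $n^{-1/2}$, against $n^{-1}$ in Theorem 3.3(b). Those results need neither semidefiniteness nor (3.1), so ours is sharper on a smaller class. We do not know whether exact maximization is polynomial in the sparse case of Theorem 3.3.

## Appendix A. Proof of results in Section 2

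Since $A$ is nonnegative, we may enlarge small sets to size $\tau$ in (3). This gives
$$A(S,S')\le2abn^2\quad\text{if }|S|\le an,\ |S'|\le bn,\ a,b\ge\theta. \tag{A.1}$$
In particular,
$$|A(S,S')-B(S,S')|\le2\tau\max(|S|,|S'|,\tau)\quad\text{if }\min(|S|,|S'|)<\tau. \tag{A.2}$$
Hence $\|T_A(e)-T_B(e)\|_\infty\le3\varepsilon$ for all $e$. Also $\|T_A(e)-T_A(e')\|_\infty\le4s$ if $d(e,e')\le s$ and $s\ge\theta$. By (4), every element of $\mathcal E_A(\delta)$ with $\delta^2\le1/(2M)$ is relevant.

**Lemma A.1.** *Let $\theta\le s\le1/(40M)$, let $e$ be within $s$ of a relevant label vector, and let $d(e,e')\le s$. Put $\varphi(t)=f_A((1-t)Z+tZ')$, where $Z,Z'$ represent $e,e'$. Then $|\varphi''|\le Cs^2$ and $|\varphi'''|\le Cs^3$ on $[0,1]$. In particular,*
$$\Big|f_A(e')-f_A(e)-\frac1n\sum_i\big(g_{ie_i'}(e)-g_{ie_i}(e)\big)\Big|\le Cs^2. \tag{A.3}$$

*Proof.* Along the segment, the statistic equals $T_A(e)+tT_1+t^2T_2$. By (A.1), $\|T_1\|_\infty\le4s$ and $\|T_2\|_\infty\le2s^2$. The statistic therefore stays in the ball of assumption (1), and the chain rule gives the bounds. ∎

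**Proof of Lemma 2.1.** We may assume $t\le1/(4M)$. Fix $k\ne l$ and let $S^*=\{i\in V_k: g_{ik}(e)-g_{il}(e)\le t\}$. It suffices to bound $|S^*|$, and we may assume $|S^*|\ge\tau$.

Take $S\subset S^*$ with $|S|=vn$ and $\theta\le v\le v_0$, where $v_0=1/C$ is small. Let $\varphi_A$ and $\varphi_B$ correspond to moving $S$ to class $l$. Then $\varphi_A'(0)\ge-tv$.

By (3) and (A.2), replacing $A$ by $B$ changes $T_1$ by at most $C\varepsilon v$ and $T_2$ by at most $\varepsilon v^2$. We have $\varphi'(0)=DF[T_1]$ and $\varphi''(0)=D^2F[T_1,T_1]+2DF[T_2]$, so
$$|\varphi_A'(0)-\varphi_B'(0)|\le C\varepsilon v,\qquad|\varphi_A''(0)-\varphi_B''(0)|\le C\varepsilon v^2.$$
In particular $\varphi_B'(0)>-v/M$. By (2), either $\varphi_A'(0)\ge v/(2M)$ or $\varphi_A''(0)\ge v^2/(2M)$. In both cases, Taylor's formula and Lemma A.1 give
$$\delta^2\ge\varphi_A(1)-\varphi_A(0)\ge-tv+\frac{v^2}{8M}.$$
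Thus $v\le8Mt+\sqrt{8M}\,\delta$. Choose $|S|=\min(|S^*|,\lfloor v_0n\rfloor)$, which is at least $\tau$ and at least $v_0|S^*|/2$. The claim follows. ∎

**Proof of Lemma 2.2.** There are at most $(10/\eta+1)^{K^2+K}(2m+1)^{mK}$ outputs. In the rest of this proof, $C$ does not depend on $\eta$.

Write $x^*=T_A(e^*)$, $h_i^*=h_i(e^*)$ and $\mu_i=\mu_i(e^*)$, and let $V_l^*$ be the classes of $e^*$. Some grid point $x$ considered by Refine satisfies $\|x-x^*\|_\infty\le\eta s$. Fix it. By (1), whenever $\|h_i^*\|_\infty\le2$,
$$|g_k(x,h)-g_{ik}(e^*)|\le L\big(\eta s+\|h-h_i^*\|_\infty\big)\quad\text{for all }h. \tag{A.4}$$

Let $D$ be the set where $e$ and $e^*$ differ. Call $i$ *exceptional* if $A(\{i\},[n])>2n$ or $A(\{i\},D)>2sn$. By (A.1) there are fewer than $2\tau$ exceptional nodes. For all other nodes, (A.4) shows that the provisional scores are within $3Ls$ of the scores at $e^*$.

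*Step 1.* A non-exceptional node outside $U$ with $\mu_i>0$ receives the label $e_i^*$. A non-exceptional node in $U$ has $\mu_i\le12Ls$. Let $W$ be the set of wrongly labeled nodes outside $U$. Lemma 2.1 gives
$$|W|\le C\delta n,\qquad|U|\le Csn.$$

*Steps 2 and 3.* Since $\|X\|_F\le|U|$, the discarded eigenvalues have modulus at most $|U|/\sqrt m$. The coefficients of $X\mathbf 1_{V_l^*\cap U}/n$ on the $u_a$ have modulus at most $|U|^{3/2}/n$. Rounding them to the grid gives an array $y$ with
$$\Big\|\sum_ay_{al}u_a-\frac1nX\mathbf 1_{V_l^*\cap U}\Big\|_1\le\frac{2|U|^2}{n\sqrt m}\quad\text{for all }l.$$
For this $y$, by (2.1), (3), (A.1) and (A.2),
$$\sum_{i\in U}\|\tilde h_i-h_i^*\|_\infty\le\frac{A(U,W)}n+\frac Kn\|A_U-X\|_{\infty\to1}+\frac{2K|U|^2}{n\sqrt m}\le Cns^2\Big(\frac\delta s+\varepsilon+\frac1{\sqrt m}\Big).$$
The right side is at most $C\eta^2s^2n$ when $\varepsilon\le\eta^2$. So at most $C\eta sn$ nodes of $U$ have $\|\tilde h_i-h_i^*\|_\infty>\eta s$.

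By (A.4), any other non-exceptional node of $U$ is labeled correctly unless $\mu_i\le4L\eta s$. By Lemma 2.1 this excludes at most $C\eta sn$ further nodes. The total number of errors is at most $C\eta sn$, which is at most $sn/2$ for small $\eta$. ∎

By induction, $|\mathcal L_j|\le2^{Cj}$. For $\theta\le\delta\le\eta^2$, let $J(\delta)$ be the integer with $\delta/(2\eta^2)\le2^{-J(\delta)}<\delta/\eta^2$. Then
$$\text{every }e\in\mathcal E_A(\delta)\text{ is within }2^{-j}\text{ of }\mathcal L_j\text{ for all }j\le J(\delta). \tag{A.5}$$

**Proof of Theorem 2.3.** Let $J=J(\theta)$ and $s=2^{-J}$, so that $\theta\le s\le C\theta$. The list $\mathcal L_J$ is computed in time $(n/\tau)^Cn^{O(1)}$. Let $e^*$ be any maximizer, and let $e\in\mathcal L_J$ be within $s$ of it.

(a) By sorting, find $e^+$ that maximizes $\sum_ig_{ie_i'}(e)$ subject to $d(e',e)\le s$. Applying (A.3) to $e^+$ and to $e^*$ gives $f_A(e^+)\ge f_A(e^*)-Cs^2$. Do this for every element of $\mathcal L_J$ at which the scores are defined, and return the best result.

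(b) When $A_{ij}\le M$, all scores at $e$ and $e^*$ differ by at most $C_1s$, with $C_1\le C$. The proof of Lemma A.1 now also applies to the change of a single label, with $1/n$ in place of $s$. Optimality of $e^*$ then gives $\mu_i(e^*)\ge-C_1s$ for all $i$, after increasing $C_1$.

Let $U'$ be the set of nodes whose two largest scores at $e$ differ by at most $3C_1s$. Outside $U'$, the label $e_i^*$ is the one with the largest score at $e$. On $U'$ we have $\mu_i(e^*)\le5C_1s$, so $|U'|\le C\tau$ by Lemma 2.1. For each $e\in\mathcal L_J$ satisfying this bound, try all labelings of $U'$. Every maximizer is among the candidates. ∎

The next lemma is needed for Theorem 3.3(b).

**Lemma A.2.** *For $\theta\le\delta\le1/C$, we have $|\mathcal E_A(\delta)|\le\delta^{-C}\exp(C\delta n)$.*

*Proof.* By (A.5), $\mathcal E_A(\delta)$ splits into at most $\delta^{-C}$ groups of diameter at most $C\delta$. Fix $e^*$ in a group, with margins $\mu_i$. For another member $e$, put $b_i=g_{ie_i^*}(e^*)-g_{ie_i}(e^*)$.

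By (A.3), $\sum_ib_i\le C\delta^2n$. Apply (A.3) also to the vector that agrees with $e$ where $b_i<0$ and with $e^*$ elsewhere. Its value is at most $f_A(e^*)+\delta^2$, so $\sum_ib_i^-\le C\delta^2n$. Hence
$$\sum_{i:\,e_i\ne e_i^*}\mu_i^+\le\sum_ib_i^+\le C\delta^2n.$$
The number of such $e$ is at most $\exp(C\delta n)\prod_i\big(1+K\exp(-\mu_i^+/\delta)\big)$. Finally, Lemma 2.1 gives
$$\sum_i\exp(-\mu_i^+/\delta)=\int_0^\infty\exp(-r)\,\#\{i:\mu_i\le r\delta\}\,dr\le C\delta n.\qquad∎$$

## Appendix B. Proof of Theorem 3.1

Let $Z$ be a soft labeling with nonzero columns, and let $u\in\mathbb R^n$. Let $\varphi(t)$ be the value of $Q_{DC}$ when $Z_1,Z_2$ are replaced by $Z_1+tu$, $Z_2-tu$. With $\langle x,y\rangle_B=x^TBy/n^2$, put
$$G=\langle u,u\rangle_B,\qquad s_l=\langle u,Z_l\rangle_B,\qquad\sigma=\sum_ls_l,\qquad\omega=1-\frac{o_{12}^2}{o_{11}o_{22}},$$
$$R=\sum_{k=1}^2\Big(\sum_l\frac{s_l^2}{o_{kl}}-\frac{\sigma^2}{o_k}\Big)=\sum_{k=1}^2\sum_l\frac{(s_l-\sigma o_{kl}/o_k)^2}{o_{kl}}\ge0.$$

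**Lemma B.1.** *If $B$ is assortative, then $\varphi''(0)\ge\omega^2G/18$. If $B$ is disassortative, then $\varphi''(0)\ge2R$.*

*Proof.* Write $a=o_{11}$, $b=o_{22}$, $c=o_{12}$. Their first derivatives are $2s_1$, $-2s_2$, $s_2-s_1$, and their second derivatives are $2G$, $2G$, $-2G$. For $l\ge3$, the quantities $o_{1l},o_{2l}$ are linear in $t$ with slopes $\pm s_l$. Likewise $o_1,o_2$ have slopes $\pm\sigma$. Differentiating $\sum o_{kl}\log o_{kl}-2\sum o_k\log o_k$ gives
$$\tfrac12\varphi''(0)=H+R,\qquad H=G\log\frac{ab}{c^2}+\frac{s_1^2}a+\frac{s_2^2}b-\frac{2s_1s_2}c.$$

Let $D=ab-c^2=\omega ab$. If $D=0$, then $H$ is a square and both claims hold. Otherwise write $u=z_1Z_1+z_2Z_2+u_\perp$, where $u_\perp$ is $B$-orthogonal to $Z_1$ and $Z_2$. Then
$$s_1=az_1+cz_2,\quad s_2=cz_1+bz_2,\quad G=G_0+G_\perp,$$
with $G_0=az_1^2+2cz_1z_2+bz_2^2$ and $G_\perp=\langle u_\perp,u_\perp\rangle_B$. Direct expansion gives
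$$\frac{s_1^2}a=G_0-\frac{Dz_2^2}a,\qquad\frac{s_2^2}b=G_0-\frac{Dz_1^2}b,\qquad\frac{s_1s_2}c=G_0+\frac{Dz_1z_2}c.$$
So the last three terms of $H$ sum to $-\omega G_0-2\omega^2(ab/c)z_1z_2$.

Put $\alpha=a/c$, $\beta=b/c$ and $p=\alpha\beta=1/(1-\omega)$. Define $\vartheta$ by $\log p=\omega+\vartheta\omega^2$. Then
$$H=G_\perp\log p+c\,\omega^2\big[\vartheta\alpha z_1^2+\vartheta\beta z_2^2-2(p-\vartheta)z_1z_2\big]. \tag{B.1}$$

*Disassortative case.* Since $a>0$, the form $\langle\cdot,\cdot\rangle_B$ is negative semidefinite on the $B$-orthogonal complement of $Z_1$. Hence $D<0$ and $G_\perp\le0$, and $G_\perp\log p\ge0$. With $y=-\omega>0$, the elementary inequalities
$$\frac y{1+y}\le\log(1+y)\le\frac y{\sqrt{1+y}}$$
say exactly that $p/(1+\sqrt p)\le\vartheta\le p$. Thus $0\le p-\vartheta\le\vartheta\sqrt{\alpha\beta}$. The bracket in (B.1) is nonnegative, so $H\ge0$.

*Assortative case.* Now $0<\omega<1$ and $G_0,G_\perp\ge0$. By the Cauchy–Schwarz inequality, $R$ is at least the same expression formed from the columns $l=1,2$ only. That is,
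$$R\ge\frac{(cs_1-as_2)^2}{ac(a+c)}+\frac{(bs_1-cs_2)^2}{bc(b+c)}=c\,\omega^2\Big[\frac{p\beta}{\alpha+1}z_2^2+\frac{p\alpha}{\beta+1}z_1^2\Big].$$
Let $\vartheta_0=p/(p+2)=1/(3-2\omega)$. Combining this bound with (B.1),
$$H+R\ge G_\perp\log p+\omega^2(\vartheta-\vartheta_0)G_0+c\,\omega^2\Phi,$$
where
$$\Phi=\alpha\Big(\vartheta_0+\frac p{\beta+1}\Big)z_1^2+\beta\Big(\vartheta_0+\frac p{\alpha+1}\Big)z_2^2-2(p-\vartheta_0)z_1z_2.$$
The determinant of $\Phi$ equals
$$(p-1)\vartheta_0^2+\big[\vartheta_0p(p+2)-p^2\big]+\frac{p^2\big(p-\vartheta_0(p-1)\big)}{(\alpha+1)(\beta+1)}.$$
The middle term vanishes and the other two are positive, so $\Phi\ge0$.

The power series of $-\log(1-\omega)$ gives $\vartheta\ge\frac12+\frac\omega3+\frac{\omega^2}4$. Therefore
$$(3-2\omega)\vartheta\ge\frac32+\frac{\omega^2}{12}-\frac{\omega^3}2\ge\frac{13}{12},$$
and $\vartheta-\vartheta_0\ge1/36$. Since $\log p\ge\omega$, we obtain $H+R\ge\omega^2G/36$. ∎

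**Proof of Theorem 3.1.** (a) Discard columns that vanish on the whole exchange. Lemma B.1 applies in its interior, and $Q_{DC}$ is continuous, so $Q_{DC}$ is convex on the exchange. Next, indicating the underlying matrix in parentheses where needed,
$$Q_{BM}=Q_{DC}+2\sum_ko_k\log\frac{o_k}{\pi_k},\qquad Q_\rho(B)=Q_{BM}(B)+\rho^{-1}Q_{BM}(\mathbf 1\mathbf 1^T-\rho B). \tag{B.2}$$
The sum in the first identity is convex, because $o_k$ and $\pi_k$ are linear in the soft labeling. If $B$ is assortative, then $\mathbf 1\mathbf 1^T-\rho B$ is disassortative, which gives the claim for $Q_\rho$.

(b) Averaging $Z$ over each group of nodes with equal rows does not change $T_B(Z)$. Among maximizers that are constant on these groups, take one with the fewest nonzero entries. Suppose a group has positive weight on two labels. Then $Z$ is interior to the exchange that moves this group between the two labels. By (a), an endpoint is also a maximizer, and it has fewer nonzero entries, a contradiction.

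(c) For $Z_{1,2}=(\mathbf 1\pm x)/2$, the determinant $o_{11}o_{22}-o_{12}^2$ is a positive multiple of $x^T\tilde Bx$. Mutual information is minimal exactly at independence, so $Q_{DC}$ is minimal exactly when $x^T\tilde Bx=0$. If $\tilde B$ is indefinite, this subset of $[-1,1]^n$ is not convex, and so $Q_{DC}$ is not convex. ∎

## Appendix C. Proof of the remaining results in Section 3

### C.1. Proof of results in Section 3.2

**Lemma C.1.** *Let $B$ be admissible. Then (1) and (2) hold with $\xi\le M\le C$. If (3) holds with $\varepsilon\le1/C$ and $\|A\mathbf 1\|\le2n^{3/2}$, then $\max_e|f_A(e)-f_B(e)|\le C\varepsilon^{1/4}$. In particular, (4) holds for $\varepsilon\le1/C$.*

*Proof.* Take $M\ge2/\gamma$ and let $e$ be relevant. By (3.1), no class is empty, and merging any two classes, say 1 and 2, lowers $f_B$ by at least $\gamma/2$. Put
$$p_{kl}=\frac{o_{kl}}{\pi_k\pi_l},\qquad\bar d_k=\frac{o_k}{\pi_k},\qquad q_{kl}=\frac{p_{kl}}{\bar d_k\bar d_l},\qquad\Delta=\max_l|q_{1l}-q_{2l}|.$$
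Then $p_{kl},\bar d_k\in[1/\xi,1]$ and $q_{kl}\in[1/\xi,\xi^2]$. With $\phi(x)=x\log x$, we have $Q_{DC}=\sum o_ko_l\phi(q_{kl})$ and $Q_{BM}=\sum\pi_k\pi_l\phi(p_{kl})$. For $Q_\rho$, replace $\phi$ by $\phi+\chi_\rho$ in the latter sum.

Merging averages the first two rows of $q$, and then the first two columns, with weights $o_1,o_2$. It acts on $p$ in the same way with weights $\pi_1,\pi_2$. Hence it changes $Q_{DC}$ by at most $C\min(\pi_1,\pi_2)\Delta$, and the other likelihoods by at most $C\min(\pi_1,\pi_2)(\Delta+|\bar d_1-\bar d_2|)$. It follows that all $\pi_k\ge1/C$, and that
$$\Delta\ge1/C\ \text{ for }Q_{DC},\qquad\Delta+|\bar d_1-\bar d_2|\ge1/C\ \text{ for }Q_{BM},Q_\rho. \tag{C.1}$$

*Assumption (1).* All coordinates of $T_B(e)$ are at least $1/C$, and $\rho p_{kl}\le1-1/\xi$. This gives (1), uniformly in $\rho$.

*Assumption (2).* Apply Lemma B.1 with $u=\mathbf 1_S$, $S\subset V_2$ and $|S|=vn$. Then $G\ge v^2/\xi$ and $\sigma\ge v/\xi$. If $B$ is disassortative, then since $o_{kl}\le1$,
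$$2R\ge\sigma^2\sum_lo_l^2(q_{1l}-q_{2l})^2\ge v^2\Delta^2/C.$$

If $B$ is assortative, write $B_{ij}=\langle x_i,x_j\rangle$ with $\|x_i\|\le1$. Let $\bar x$ be the mean of the $x_i$, and let $w_k=(no_k)^{-1}\sum_{i\in V_k}x_i$. Then $\|w_k\|\le\xi$, $\langle w_k,\bar x\rangle=1$ and $q_{kl}=\langle w_k,w_l\rangle$. Write $w_1=\alpha w_2+r$ with $r\perp w_2$, so that $\|r\|=\sqrt\omega\,\|w_1\|$. Taking the inner product with $\bar x$ gives $|1-\alpha|\le\|r\|$. Hence $\Delta\le2\xi^3\sqrt\omega$.

In both cases the second derivative of $Q_{DC}$ is at least $v^2\Delta^4/C$. By (B.2), passing to $Q_{BM}$ adds
$$2\sum_{k=1}^2\frac{(\sigma-v\bar d_k)^2}{o_k}\ge v^2(\bar d_1-\bar d_2)^2.$$
Passing to $Q_\rho$ adds a further nonnegative term. Now (C.1) gives (2).

*Assumption (4).* Let $e$ be arbitrary, and recall that $\|T_A(e)-T_B(e)\|_\infty\le3\varepsilon$. The terms $\phi(o_{kl})$ and $\phi(o_k)$ change by at most $C\sqrt\varepsilon$.

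The term $o_k\log\pi_k$ changes by at most $C\varepsilon\log(1/\varepsilon)$ if $\pi_k\ge\varepsilon$. Otherwise it is at most $C\varepsilon^{1/4}$ in modulus for both matrices, because $o_k\le2\sqrt{\pi_k}$.

The term containing $\chi_\rho$ changes by at most $C\varepsilon$ if $\pi_k\pi_l\ge\sqrt\varepsilon$, since $\chi_\rho$ is $C$-Lipschitz on $[0,1+3\sqrt\varepsilon]$. Otherwise it is at most $o_{kl}\le4\sqrt\varepsilon$ in modulus, because $|\chi_\rho(x)|\le x$. ∎

**Proof of Theorem 3.2.** Part (a) is the case $b=0$ of part (b). Fix $\varepsilon=1/C$ small enough for Lemma C.1 and Theorem 2.3, and let $\tau=\lfloor b/\varepsilon\rfloor+1$. If $\tau>\varepsilon n$, exhaustive search meets the time bound. Otherwise (3) holds and $\|A\mathbf 1\|\le2n^{3/2}$, so Theorem 2.3(b) applies. ∎

### C.2. Proof of results in Section 3.3

**Proof of Theorem 3.3.** (a) Fix a sufficiently small $\varepsilon=1/C$. Let $\tau=\lceil C_0\varepsilon^{-2}n\log\lambda/\lambda\rceil$ with a large absolute constant $C_0$. Then $\tau\le\varepsilon n$ for $\lambda\ge C$.

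For sets of sizes $\tau\le a\le b$, Bernstein's inequality shows that the bound in (3) fails with probability at most $2\exp(-c_0\varepsilon^2\rho ab)$, where $c_0>0$ is absolute. There are at most $(3\lambda)^{2b}$ such pairs of sets. So (3) fails with probability at most
$$\sum_{b\ge\tau}2b\,\lambda^{-10b}\le\lambda^{-5\tau}\le\frac1{2n},$$
where we used $\tau\log\lambda\ge\log^2n$.

Let $D_i$ be the centered degrees of $Y$. Then $\mathbb ED_i^2\le\lambda$, $\mathbb ED_i^4\le\lambda+3\lambda^2$, and $\mathrm{Cov}(D_i^2,D_j^2)\le\rho$ for $i\ne j$. By Chebyshev's inequality, $\sum D_i^2\le n\lambda^2$ except with probability at most $20/(n\lambda^2)\le1/(2n)$. This bound implies $\|A\mathbf 1\|\le2n^{3/2}$.

Lemma C.1 and Theorem 2.3(a) now give the first claim. If $\rho\ge1/\xi$, then $A_{ij}\le\xi$ and $\tau\le C\log n$, so Theorem 2.3(b) gives the second.

(b) Let $\Xi(e)=T_A(e)-T_B(e)$. For fixed $e,e'$ with $d(e,e')\le s$ and any $w\ge1$, Bernstein's inequality gives
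$$\|\Xi(e)-\Xi(e')\|_\infty\le C\Big(\sqrt{\frac{sw}{n\lambda}}+\frac w{n\lambda}\Big) \tag{C.2}$$
with probability at least $1-\exp(-w)$. The same bound with $s=1$ holds for $\|\Xi(e)\|_\infty$.

Apply Appendix A to the pair $(B,B)$ with $\tau=1$. This yields deterministic lists $\mathcal L_j$, and a number $\delta_0=1/C$ such that (A.5) and Lemma A.2 hold for $\mathcal E_B(\delta)$ when $1/n\le\delta\le\delta_0$. We use (C.2) for three families:

- the element of $\mathcal L_0$, with $w=t+C$;
- pairs in $\mathcal L_j\times\mathcal L_{j+1}$ at distance at most $2^{1-j}$, with $w=t+C(j+1)$;
- for dyadic $\delta\in[\lambda^{-1/2},\delta_0]$, pairs in $\mathcal E_B(\delta)\times\mathcal L_{J(\delta)}$ at distance at most $2^{-J(\delta)}$, with $w=C\delta n$.

Since $\delta n\ge\sqrt n\ge\max(t,\log(1/\delta))$, Lemma A.2 shows that the total failure probability is at most $\exp(-t)$. Summing along the chain given by (A.5), we obtain for all these $\delta$
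$$\sup_{e\in\mathcal E_B(\delta)}\|\Xi(e)\|_\infty\le C\Big(\frac\delta{\sqrt\lambda}+\sqrt{\frac t{n\lambda}}\Big). \tag{C.3}$$

Work also on the event of part (a). Let $f_A(e)\ge\max f_A-1/\lambda$ and put $\Gamma=\max f_B-f_B(e)$. By Lemma C.1, $\Gamma\le\delta_0^2/4$ if $\varepsilon$ was chosen small enough. Take a dyadic $\delta$ with $\delta/2<\max(\sqrt\Gamma,\lambda^{-1/2})\le\delta$. Both $e$ and a maximizer of $f_B$ lie in $\mathcal E_B(\delta)$. By (1) and (C.3),
$$\Gamma\le\frac C\lambda+C\sqrt{\frac\Gamma\lambda}+C\sqrt{\frac t{n\lambda}}.$$
Hence both $\Gamma$ and $\|\Xi(e)\|_\infty$ are at most $C\big(1/\lambda+\sqrt{t/(n\lambda)}\big)$. This proves the first inequality.

Let $\bar P_e$ be the matrix of block averages of $P$. For any $P'$ constant on the blocks of $e$,
$$\mathrm{KL}(P\|P')=\mathrm{KL}(P\|\bar P_e)+\mathrm{KL}(\bar P_e\|P').$$
For $f=Q_\rho$, the sum $\mathrm{KL}(P\|\bar P_e)+n\lambda f_B(e)$ does not depend on $e$. So the excess divergence of $\hat P_e$ equals $n\lambda\Gamma+\mathrm{KL}(\bar P_e\|\hat P_e)$. All classes have size at least $n/C$, and $\|\Xi(e)\|_\infty\le3\varepsilon$. Bounding the last divergence by the $\chi^2$ divergence therefore gives $\mathrm{KL}(\bar P_e\|\hat P_e)\le Cn\lambda\|\Xi(e)\|_\infty^2$, which completes the proof. ∎

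### C.3. Proof of results in Section 3.4

**Proof of Theorem 3.4.** We check (1) and (2), and apply Theorem 2.3(b) with $A=B$ and $\tau=1$. If $n<1/\varepsilon$, we use exhaustive search. Write $B_{ij}=\langle x_i,x_j\rangle$. Let $\bar x$, $\bar x_k$ and $\bar x_S$ be the means of the $x_i$ over $[n]$, $V_k$ and $S$. Take $M\ge2/\gamma$ and let $e$ be relevant.

For $Q_{KM}$, merging classes $k$ and $l$ loses $\frac{\pi_k\pi_l}{\pi_k+\pi_l}\|\bar x_k-\bar x_l\|^2\ge\gamma/2$. So $\pi_k\ge\gamma/8$, which gives (1). Moreover,
$$\varphi_B''(0)=2v^2\Big(\frac{\|\bar x_S-\bar x_k\|^2}{\pi_k}+\frac{\|\bar x_S-\bar x_l\|^2}{\pi_l}\Big)\ge v^2\|\bar x_k-\bar x_l\|^2\ge\frac{\gamma v^2}2.$$

For $Q_{EX}$, we have $f_B=\pi_1(\|\bar x_1\|^2-\langle\bar x_1,\bar x\rangle)\le\pi_1$. So $\pi_1\ge\gamma/2$, which gives (1). For a move into or out of $V_1$,
$$|\varphi_B'(0)|=v\Big|\frac{f_B}{\pi_1}+\langle\bar x_S-\bar x_1,\,2\bar x_1-\bar x\rangle\Big|,\qquad\varphi_B''(0)=\frac{2v^2}{\pi_1}\|\bar x_S-\bar x_1\|^2.$$
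If $\|\bar x_S-\bar x_1\|\le\gamma/12$, the first quantity is at least $\gamma v/4$. Otherwise the second is at least $\gamma^2v^2/72$. ∎

### C.4. Proof of results in Section 3.5

**Proof of Theorem 3.5.** Maximum cut and maximum bisection on $N$-node graphs are NP-hard. Under the exponential time hypothesis they cannot be solved in time $2^{o(N)}$, by the sparsification lemma [17] and the standard linear-size reductions.

Place such a graph on a set $H\subset[n]$, with $N$ and $n>8$ even and $\kappa=N/n$ below a small absolute constant. Let $\Lambda$ be its Laplacian, padded with zeros. Let $z$ vanish on $H$ and take the values $\pm1$ equally often off $H$. Let $y=1$ on $H$ and $y=-\kappa/(1-\kappa)$ off $H$. Put
$$B=\tfrac12\mathbf 1\mathbf 1^T+\tfrac1{16}zz^T,\qquad A'=B+\tfrac12n^{-7}\Lambda,\qquad A=A'-\tfrac18yy^T.$$
All three matrices have entries in $[1/4,1]$ and row sums $n/2$. The matrices $B$ and $A'$ are positive semidefinite, $A$ has at most one negative eigenvalue, and $\|A-B\|\le N$. Encode labels as $e\in\{\pm1\}^n$, and put $\alpha=\mathbf 1^Te/n$, $\zeta=z^Te/n$ and $t=y^Te/n$.

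(a) For $A'$ we have $Q_{NG}=\zeta^2/32+n^{-9}e^T\Lambda e/4$. Condition (3.1) holds, and every maximizer induces a maximum cut on $H$.

(b) For $A$, both likelihoods equal $I/2$ plus a constant, where $I$ is the mutual information of the law $(2o_{kl})$. Both marginals of this law are $((1+\alpha)/2,(1-\alpha)/2)$. Its correlation is $r=q/(1-\alpha^2)$, where
$$q=\zeta^2/8-t^2/4+n^{-9}e^T\Lambda e.$$
Write $I=I(\alpha,r)$ and $w=(1-\alpha^2)/4$. Both $I$ and $\partial_rI$ vanish at $r=0$, and
$$\partial_r^2I=\frac{w(1+r)}{(1-r)\big(r+w(1-r)^2\big)}.$$
For $0\le r<1$ this is positive and nondecreasing in $w$. Hence $I(\alpha,r)\le I(0,r)$ in that range, and $I(0,r)$ is increasing.

Let $r_0=(1-\kappa)^2/8\ge1/32$. Call $e$ *good* if $e=\pm z$ off $H$ and $e$ bisects $H$. A good $e$ has $\alpha=0$ and $r=r_0+n^{-9}e^T\Lambda e$. The same labels show that $B$ satisfies (3.1) with $\gamma=I(0,1/32)/2$. We claim that every other $e$ has $I<I(0,r_0)$.

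Let $\bar e$ be the mean of $e$ off $H$. Then $\alpha=\bar e+t$, $|\zeta|\le(1-\kappa)(1-|\bar e|)$, and $\bar et\le\kappa(|\bar e|-\bar e^2)$. The quantity $\Psi=r_0(1-\alpha^2)-\zeta^2/8+t^2/4$ is therefore a sum of three nonnegative terms:
$$\Psi=\frac{(1-\kappa)^2(1-|\bar e|)^2-\zeta^2}8+2r_0\big(|\bar e|-\bar e^2-\bar et\big)+\Big(\frac14-r_0\Big)t^2.$$
It vanishes only if $e$ is good or constant, and a constant $e$ has $I=0$.

In every other case $\Psi\ge1/(8n^6)$, because $8n^4(n-N)^2\Psi$ is an integer. Since $n^{-9}e^T\Lambda e\le n^{-7}$, this gives $r<r_0$. If $r\ge0$, the claim follows. If $r<0$, then $|q|\le\kappa^2$, so each entry of the law is within $\kappa^2/4$ of a product law. The claim then follows for small $\kappa$ from uniform continuity of mutual information.

Thus every maximizer is good and induces a maximum bisection of $H$. Taking $n$ polynomial in $N$ with $n^a\ge N$ proves NP-hardness. Taking $n$ proportional to $N$ proves the lower bound under the exponential time hypothesis. ∎
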